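\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\begin{document}
\title{Learning convex polyhedra with margin: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gottlieb, Kaufman, Kontorovich and Nivasch showed how to separate $n$ labelled
points with margin $\gamma/4$ by an intersection of $t$ halfspaces, or much
faster by $O(t\log n)$ halfspaces, whenever some $t$ halfspaces separate them
with margin $\gamma$. We give a one-page proof of this theorem from first
principles. It rests on the fact that each normal vector may be taken to be a
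sum of at most $2/\gamma^2$ differences of input points. The resulting
algorithms are deterministic and save a factor $\log(1/\gamma)$ in the exponent.

The same fact yields the accompanying sample complexity bound, as well as
algorithms whose runtime is nearly linear in $n$.
\end{abstract}

\section{Introduction}

Among the geometric concepts studied in PAC learning \citep{Valiant84}, a
halfspace with margin is one of the best understood. If points in the unit ball
are linearly separable with margin $\gamma$, then the Perceptron separates them
after $O(1/\gamma^2)$ updates, in any dimension \citep{Block62,Novikoff62}.
An intersection of $t$ halfspaces is harder to find, because a negative label
does not reveal which halfspace is responsible for it. Without a margin, the
separation problem is NP-complete already for $t=2$ \citep{Megiddo88}.

With a margin, \citet{AV06} used random projection to learn such a polyhedron
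{\em properly}, in time exponential in $\tilde O(t/\gamma^2)$.
\citet{KS08} and \citet{GK19} gave {\em improper} learners, whose hypotheses
are not polyhedra. \citet{GKKN22} then showed that a polyhedral hypothesis can
be found in time polynomial in $t$, if it is allowed a few more halfspaces;
they call this {\em quasi-proper} learning. Their main result (Theorem~3.3 in
the arXiv version) states that, given $n$ points separated by $t$ halfspaces
with margin $\gamma$, one can with high probability separate them with margin
$\gamma/4$ using $t$ halfspaces or $O(t\log n)$ halfspaces, in respective
times\footnote{These bounds suppress the dependence on the dimension $d$, which
is at least linear since the input must be read. We display this factor. As
usual, $\log(1/\gamma)$ is understood to be at least a positive constant.}
$$
n^{O(t\gamma^{-2}\log(1/\gamma))}
\qquad\text{and}\qquad
n^{O(\gamma^{-2}\log(1/\gamma))}.
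$$
Their proof applies the Johnson--Lindenstrauss transform, shows that it
preserves inner products, builds a random net of directions in the image, and
discretizes the offsets, keeping track of the error at each stage. Every
resulting halfspace is then lifted back to $\R^d$ by the Perceptron, and a set
cover problem is solved over the lifted halfspaces.

\paragraph{Our results.}
We prove this theorem with the same margin and the same numbers of halfspaces,
by deterministic algorithms with runtimes $d\,n^{O(t/\gamma^2)}$ and
$d\,n^{O(1/\gamma^2)}$ (Theorem~\ref{thm:main}). In the original proof, the
projection, the net and the grid of offsets all serve to list the possible
{\em inputs} to the Perceptron. It is much easier to list its possible
{\em outputs}, since these are just short sums of data vectors. Taking the data
vectors to be differences between positive and negative points removes the
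offsets as well. What remains is one short induction (Lemma~\ref{lem:update})
and the set cover step. We prove both, and invoke no outside result.

Two further consequences of the lemma are not needed for the main theorem.
First, counting short sums gives the sample complexity of quasi-proper
learning, with no appeal to fat-shattering dimension
(Theorem~\ref{thm:learn}). Second, building the sums adaptively reduces the
runtimes to $t^{O(t/\gamma^2)}nd$ and, in expectation,
$t^{O(1/\gamma^2)}nd\log n$ (Theorem~\ref{thm:fast}).

\paragraph{Related work.}
The closest work is that of \citet{Chubanov23}, who already dispensed with
projection and, for $n\ge1/\gamma$, removed the factor $\log(1/\gamma)$ from the
exponent for the proper problem. He runs a variant of von Neumann's linear
programming algorithm at the nodes of a search tree of subsets, and analyzes the
width and depth of this tree through a potential function and a family of
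``correct'' paths. As here, the underlying fact is that each halfspace needs
only $O(1/\gamma^2)$ corrections. His separation algorithm stops at consistency,
without requiring a margin of its output. He also gives an improper learner with
runtime $O(dn(t/\gamma^2)^{4/\gamma^2})$, but its sample complexity bound is
exponential in $1/\gamma^2$. Our proof of Theorem~\ref{thm:main} needs no search
tree or optimization subroutine, and obtains both parts of the theorem, margin
included, from a single explicit list.

The ingredients we use are classical, and our contribution is to show that they
suffice. Lemma~\ref{lem:update} is the argument of \citet{Novikoff62}, in a
form that guarantees a margin (compare \citealp{KM87}). Passing to differences
of points is standard for the polytope distance problem (see \citealp{GJ09}).
For a single halfspace, searching over hypotheses determined by a few sample
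points goes back at least to \citet{BS00}. The analysis of greedy set cover is
due to \citet{Johnson74} and \citet{Lovasz75}. Our generalization bound is a
sample compression argument \citep{LW86}; compression and greedy covering were
combined earlier in the set covering machine of \citet{MS02}. The randomized
algorithm of Section~\ref{sec:fast} adapts an idea of \citet{DKM20}, who feed
random misclassified points to an online halfspace learner. Recently,
\citet{PV26} also guessed negative points that violate a common halfspace, and
obtained an improper learner with runtime
$\exp(O(\sqrt{d\log(1/\gamma)\log t}))$ up to polynomial factors.

\section{Preliminaries}

\paragraph{Notation.}
We write $\nrm{\cdot}$ for the Euclidean norm and $[t]$ for $\{1,\ldots,t\}$.
The input is a collection $S$ of $n$ labelled points in the unit ball of $\R^d$,
counted with multiplicity, together with the parameters $t$ and $0<\gamma\le1$.
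The positive and negative points form $S_+$ and $S_-$. Runtimes count operations
on real numbers. Throughout,
$$k=\lfloor 2/\gamma^2\rfloor .$$

\paragraph{Polyhedra and margins.}
A halfspace $\{h\ge0\}$ is specified by a function
$h(\vec p)=\vec w\cdot\vec p+b$ with $\nrm{\vec w}=1$. A {\em $t$-polyhedron} is
the intersection of a list of at most $t$ halfspaces $h_i$. It is a
{\em consistent $\gamma$-fat} polyhedron for $S$ if
\begin{equation}\label{eq:fat}
\min_i h_i(\vec x)\ge\gamma\quad\text{for all }\vec x\in S_+,
\qquad
\min_i h_i(\vec y)\le-\gamma\quad\text{for all }\vec y\in S_-.
\end{equation}
If all labels agree, then one halfspace with $b=\pm2$ achieves this. When
computing polyhedra we therefore assume that both labels occur, so that $n\ge2$.

\section{Computing and learning consistent polyhedra}

This section contains the complete proof of the main theorem, followed by its
application to learning.

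\subsection{Algorithms}\label{sec:alg}

Both algorithms list all sums of at most $k$ differences between a positive and
a negative point. Each sum is the normal of a halfspace that contains the
positive points, and it remains to choose a few of these halfspaces that together
exclude the negative points.

\begin{theorem}\label{thm:main}
Suppose that $S$ admits a consistent $\gamma$-fat $t$-polyhedron. Then there are
deterministic algorithms that find:
\begin{enumerate}
\item a consistent $(\gamma/4)$-fat $t$-polyhedron, in time
$d\,n^{O(t/\gamma^2)}$;
\item a consistent $(\gamma/4)$-fat $\lceil t\ln n\rceil$-polyhedron, in time
$d\,n^{O(1/\gamma^2)}$.
\end{enumerate}
\end{theorem}

Let $h_i(\vec p)=\vec w_i\cdot\vec p+b_i$, $i\in[t]$, be the unknown halfspaces,
and put $N_i=\{\vec y\in S_-:h_i(\vec y)\le-\gamma\}$. By \eqref{eq:fat}, the
union of the $N_i$ is $S_-$, and
\begin{equation}\label{eq:gap}
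\vec w_i\cdot(\vec x-\vec y)\ge2\gamma
\qquad\text{for all }\vec x\in S_+,\ \vec y\in N_i.
\end{equation}

For a vector $\vec v$, let $\vec x_{\vec v}$ be a point $\vec x\in S_+$ that
minimizes $\vec v\cdot\vec x$. If $\vec v\ne\vec0$, the halfspace
$$
h_{\vec v}(\vec p)=\frac{\vec v\cdot(\vec p-\vec x_{\vec v})}{\nrm{\vec v}}
+\frac\gamma4
$$
satisfies $h_{\vec v}\ge\gamma/4$ on $S_+$. We say that $\vec v$ {\em covers} a
point $\vec y\in S_-$ if $h_{\vec v}(\vec y)\le-\gamma/4$, that is, if
\begin{equation}\label{eq:cover}
\vec v\cdot(\vec x_{\vec v}-\vec y)\ge\frac\gamma2\nrm{\vec v}.
\end{equation}
By convention, the zero vector covers nothing. Thus any nonzero vectors that
together cover $S_-$ define a consistent $(\gamma/4)$-fat polyhedron.

If $\vec v$ does not cover $\vec y$, then to {\em update $\vec v$ on $\vec y$} is
to replace it by $\vec v+(\vec x_{\vec v}-\vec y)$. We need one lemma.

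\begin{lemma}\label{lem:update}
For each $i\in[t]$, any sequence of updates on points of $N_i$, starting from
$\vec v=\vec0$, has length at most $k$.
\end{lemma}

\begin{proof}
We claim that after $j$ updates,
\begin{equation}\label{eq:inv}
2\gamma j\le\nrm{\vec v}\le\sqrt{8j}.
\end{equation}
This implies $j\le2/\gamma^2$, as required, and hence also
$\nrm{\vec v}\le4/\gamma$.

The lower bound holds because $\nrm{\vec v}\ge\vec w_i\cdot\vec v\ge2\gamma j$,
by \eqref{eq:gap}. The upper bound holds for $j=0$. Suppose that \eqref{eq:inv}
holds for $j$, and that the next update adds $\vec z=\vec x_{\vec v}-\vec y$.
Since $\vec v$ does not cover $\vec y$, we have
$\vec v\cdot\vec z\le\frac\gamma2\nrm{\vec v}\le2$. Also $\nrm{\vec z}\le2$, so
\[
\nrm{\vec v+\vec z}^2=\nrm{\vec v}^2+2\,\vec v\cdot\vec z+\nrm{\vec z}^2
\le8j+4+4=8(j+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
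Let $V$ be the set of nonzero sums of at most $k$ vectors of the form
$\vec x-\vec y$, with $\vec x\in S_+$, $\vec y\in S_-$, and repetitions allowed.
Then $|V|\le n^{2k}$. In time $d\,n^{O(k)}$ we list $V$ and record which negative
points each of its members covers.

Every nonempty $N_i$ is covered by a single member of $V$. Indeed, start from
$\vec0$ and update on uncovered points of $N_i$ for as long as there are any; by
Lemma~\ref{lem:update}, this ends within $k$ steps. Hence some $t$ members of
$V$, not necessarily distinct, together cover $S_-$.

For the first item, try all $|V|^t\le n^{2kt}$ tuples, checking each in time
$O(tn)$.

For the second, repeatedly choose the member of $V$ that covers the most negative
points not yet covered. Since $t$ members cover all of these points, the chosen
one covers at least a $1/t$ fraction of them. After $j\ge1$ rounds, the number of
uncovered points is therefore at most
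\begin{equation}\label{eq:greedy}
n(1-1/t)^j<ne^{-j/t},
\end{equation}
and none is left after $\lceil t\ln n\rceil$ rounds. Each round takes time
$O(n|V|)$ and covers a new point, so the rounds take time $O(n^2|V|)$ in total.
\end{proof}

\subsection{Learning}

Now let the examples be drawn independently from an unknown distribution, under
which a fixed $t$-polyhedron almost surely satisfies \eqref{eq:fat}. The
{\em error} of a polyhedron is the probability that it misclassifies a new
example. Each of our halfspaces is determined by $2k+1$ sample points, so its
error can be controlled by a union bound. We use the Chernoff bound: a binomial
variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$
\citep[Theorem~4.5]{MU05}.

\begin{theorem}\label{thm:learn}
Let $t\ge2$ and $0<\eps,\delta\le1/2$. From
$$
m=O\left(\frac{t}{\gamma^2\eps}\log\frac1\eps\,\log\frac t\eps
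+\frac1\eps\log\frac1\delta\right)
$$
examples, one can compute in time $d\,m^{O(1/\gamma^2)}$ an
$O(t\log(1/\eps))$-polyhedron whose error is at most $\eps$ with probability at
least $1-\delta$.
\end{theorem}

\begin{proof}
Set
$$
T=\lceil t\ln(4/\eps)\rceil,\qquad
m=\left\lceil\frac{32}\eps
\left(3kT\ln\frac{192T}\eps+\ln\frac1\delta\right)\right\rceil .
$$
If all labels in the sample agree, output a halfspace that gives this label to
the whole ball. Otherwise run the greedy algorithm for $T$ rounds, repeating a
halfspace if it finishes early. By \eqref{eq:greedy}, the output misclassifies at
most $\eps m/4$ sample points.

A halfspace $h_{\vec v}$ with $\vec v\in V$ is described by two multisets of at
most $k$ indices from $[m]$, naming the points added and subtracted in $\vec v$,
and by the index of $\vec x_{\vec v}$. Including the two constant classifiers,
the number of possible descriptions of the output is thus at most
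$$
\left(m\binom{m+k}{k}^2\right)^T+2\;\le\;\binom{m+k}{k}^{3T}
\;\le\;(2em/k)^{3kT}.
$$

Fix a description before drawing the sample, and condition on the at most
$3kT\le m/2$ examples that it names. These determine a polyhedron (say $\R^d$, if
one of the sums vanishes). If its error exceeds $\eps$, then its number of
mistakes on the other examples is binomial with mean at least $\eps m/2$. This
number is at most $\eps m/4$ with probability at most $e^{-\eps m/16}$. So the
learner fails with probability at most
$$
(2em/k)^{3kT}e^{-\eps m/16}\le(192T/\eps)^{3kT}e^{-\eps m/32}\le\delta,
$$
where the first inequality uses $a\le c\,e^{a/(ec)}$ with $a=2em/k$ and
$c=192T/\eps$.
\end{proof}

\paragraph{Remark.}
With $D=\gamma^{-2}t\log t$, the sample size is
$O(\frac D\eps\log^2\frac1\eps+\frac1\eps\log\frac1\delta)$. This is the bound in
Theorem~3.5 of \citet{GKKN22}, except that the last term is printed there without
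the factor $1/\eps$. That factor is necessary: a sample misses a point of mass
$2\eps$, whose label must then be guessed, with probability $(1-2\eps)^m$.

\section{Faster algorithms}\label{sec:fast}

Lemma~\ref{lem:update} allows any uncovered point of $N_i$ to be used at each
step. So instead of listing all short sums, it is enough to guess, at each
update, a set $N_i$ containing the current point. This replaces $n$ by $t$ in the
base of the exponential.

\begin{theorem}\label{thm:fast}
Suppose that $S$ admits a consistent $\gamma$-fat $t$-polyhedron, where $t\ge2$.
Then one can find:
\begin{enumerate}
\item a consistent $(\gamma/4)$-fat $t$-polyhedron, deterministically in time
$t^{O(t/\gamma^2)}nd$;
\item a consistent $(\gamma/4)$-fat $\lceil2t\ln n\rceil$-polyhedron, in expected
time $t^{O(1/\gamma^2)}nd\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first item, start with $\vec v_1=\cdots=\vec v_t=\vec0$. If these vectors
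cover $S_-$, output the halfspaces of the nonzero ones. Otherwise pick a point
$\vec y\in S_-$ that none of them covers, and branch into $t$ cases, updating
$\vec v_i$ on $\vec y$ in case $i$. Explore this tree to depth $kt$. Along a path
that always chooses an $i$ with $\vec y\in N_i$, Lemma~\ref{lem:update} allows at
most $k$ updates of each $\vec v_i$, so this path reaches a cover within depth
$kt$. There are at most $2t^{kt}$ nodes, and each takes time $O(tnd)$.

For the second item, let $R\ne\emptyset$ consist of the negative points not
covered by the vectors chosen so far. A {\em trial} starts from $\vec v=\vec0$
and makes up to $k$ updates, each on a point drawn uniformly from those points of
$R$ that $\vec v$ does not cover. It stops and {\em succeeds} as soon as $\vec v$
covers at least $|R|/(2t)$ points of $R$.

Fix $i$ with $|N_i\cap R|\ge|R|/t$. Until the trial succeeds, more than
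$|R|/(2t)$ points of $N_i\cap R$ are uncovered, so each draw lies in $N_i$ with
conditional probability at least $1/(2t)$. Hence all draws lie in $N_i$ with
probability at least $(2t)^{-k}$. In that event the trial succeeds, for otherwise
a $(k+1)$-st update on a point of $N_i$ would be possible, contrary to
Lemma~\ref{lem:update}.

Repeat trials until one succeeds, keep its vector, and remove the points it
covers from $R$. As in \eqref{eq:greedy}, $R$ is empty after at most
$\lceil2t\ln n\rceil$ such rounds. A round takes at most $(2t)^k$ trials in
expectation, and a trial takes time $O(knd)$.
\end{proof}

\section{Conclusions and future directions}

Both the algorithmic and the statistical guarantees for learning polyhedra with
margin follow from the existence of normals that are short sums of differences of
sample points. We do not know whether the second algorithm of
Theorem~\ref{thm:fast} can be made deterministic with the same runtime, or
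whether the first can be improved to $2^{O(t/\gamma^2)}\operatorname{poly}(n,d)$.

\begin{thebibliography}{99}

\bibitem[Arriaga and Vempala(2006)]{AV06}
R.~I. Arriaga and S.~Vempala.
An algorithmic theory of learning: Robust concepts and random projection.
{\em Machine Learning}, 63(2):161--182, 2006.

\bibitem[Ben-David and Simon(2000)]{BS00}
S.~Ben-David and H.~U. Simon.
Efficient learning of linear perceptrons.
In {\em NIPS}, 2000.

\bibitem[Block(1962)]{Block62}
H.~D. Block.
The perceptron: A model for brain functioning.~I.
{\em Reviews of Modern Physics}, 34:123--135, 1962.

\bibitem[Chubanov(2023)]{Chubanov23}
S.~Chubanov.
On the complexity of PAC learning in Hilbert spaces.
In {\em AAAI}, 2023. arXiv:2303.02047.

\bibitem[Diakonikolas et~al.(2020)]{DKM20}
I.~Diakonikolas, D.~M. Kane, and P.~Manurangsi.
The complexity of adversarially robust proper learning of halfspaces with
agnostic noise.
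In {\em NeurIPS}, 2020. arXiv:2007.15220.

\bibitem[G\"artner and Jaggi(2009)]{GJ09}
B.~G\"artner and M.~Jaggi.
Coresets for polytope distance.
In {\em Symposium on Computational Geometry}, 2009.

\bibitem[Goel and Klivans(2019)]{GK19}
S.~Goel and A.~Klivans.
Learning neural networks with two nonlinear layers in polynomial time.
In {\em COLT}, 2019. arXiv:1709.06010.

\bibitem[Gottlieb et~al.(2022)]{GKKN22}
L.-A. Gottlieb, E.~Kaufman, A.~Kontorovich, and G.~Nivasch.
Learning convex polyhedra with margin.
{\em IEEE Transactions on Information Theory}, 68(3), 2022.
Extended abstract in {\em NIPS}, 2018.
Theorem numbers refer to arXiv:1805.09719, version of November 2021.

\bibitem[Johnson(1974)]{Johnson74}
D.~S. Johnson.
Approximation algorithms for combinatorial problems.
{\em Journal of Computer and System Sciences}, 9(3):256--278, 1974.

\bibitem[Klivans and Servedio(2008)]{KS08}
A.~R. Klivans and R.~A. Servedio.
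Learning intersections of halfspaces with a margin.
{\em Journal of Computer and System Sciences}, 74(1):35--48, 2008.

\bibitem[Krauth and M\'ezard(1987)]{KM87}
W.~Krauth and M.~M\'ezard.
Learning algorithms with optimal stability in neural networks.
{\em Journal of Physics A}, 20:L745--L752, 1987.

\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability.
Manuscript, University of California, Santa Cruz, 1986.

\bibitem[Lov\'asz(1975)]{Lovasz75}
L.~Lov\'asz.
On the ratio of optimal integral and fractional covers.
{\em Discrete Mathematics}, 13(4):383--390, 1975.

\bibitem[Marchand and Shawe-Taylor(2002)]{MS02}
M.~Marchand and J.~Shawe-Taylor.
The set covering machine.
{\em Journal of Machine Learning Research}, 3:723--746, 2002.

\bibitem[Megiddo(1988)]{Megiddo88}
N.~Megiddo.
On the complexity of polyhedral separability.
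{\em Discrete \& Computational Geometry}, 3:325--337, 1988.

\bibitem[Mitzenmacher and Upfal(2005)]{MU05}
M.~Mitzenmacher and E.~Upfal.
{\em Probability and Computing}.
Cambridge University Press, 2005.

\bibitem[Novikoff(1962)]{Novikoff62}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In {\em Symposium on the Mathematical Theory of Automata}, pages 615--622, 1962.

\bibitem[Patel and Vempala(2026)]{PV26}
S.~Patel and S.~S. Vempala.
Tight bounds for learning polyhedra with a margin.
arXiv:2604.14614, 2026.

\bibitem[Valiant(1984)]{Valiant84}
L.~G. Valiant.
A theory of the learnable.
{\em Communications of the ACM}, 27(11):1134--1142, 1984.

\end{thebibliography}
\end{document}
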